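# A Short Proof of Hildebrand's Equivalence Theorem for Cones of Positive Polynomials

Claude

*Autonomous unpublished manuscript*

**Summary.** Hildebrand showed that for two ordered exponent sets of equal size, whose Newton polytopes have even vertices, three algebraic conditions are each equivalent to equality of the closed cones of monomial vectors. These conditions imply that the cones of positive polynomials agree in coefficient space. We give a short, self-contained proof. We prove a version for inclusions, which needs only one even point in the affine lattice of the first set, and apply it twice. The central step is a single limit identity, which yields both the lattice map and its compatibility with parity. No convex duality is used.

## 1 Introduction

Polynomials of different degrees, and in different numbers of variables, can be nonnegative for exactly the same coefficient vectors. Hildebrand [1] used this freedom to build hierarchies of sums of squares (SOS) relaxations. His construction rests on an equivalence theorem [1, Theorem 1]. For exponent sets whose Newton polytopes have even vertices, it decides when the closed cones of monomial vectors coincide. The answer is given in terms of column spaces, of affine maps, and of lattices.

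The proof in [1], the only one we know, is prepared by three lemmas. They show that the cone of positive polynomials has an interior point, identify its dual by compactness and biduality, and describe the monomial cone orthant by orthant. Three equivalences are then proved separately. The last of them, which brings in the lattices, uses a commutative diagram over $\mathbf F_2$.

We replace this by one cycle of three implications, using two changes of approach. First, we study inclusions rather than equalities, so that no map in the cycle has to be shown invertible. Second, we pass directly from the cones to the lattices. Evaluating Laurent monomials along a convergent sequence gives identity (4) below, which shows at once that the lattice map is well defined and that it sends even points to even points. The column space condition and the affine map condition are the same matrix equations, read by columns and by rows. The statement on positive polynomials follows from the definition.

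Two ingredients are borrowed. The splitting of a monomial into sign and modulus is the idea behind [1, Lemma 4], and we keep it as a one-line substitution. Evaluating monomials in the coordinates along a monomial parametrization is the standard way to obtain the binomial equations of a toric variety; see [2, Lemma 4.1] and [3, Sect. 2]. A related parity condition, governing when real points of a toric variety lift to the parameter torus, appears in [4, Proposition 2.11]. None of these results is assumed below.

Sect. 2 fixes the notation, and Sect. 3 contains the proof. In Sect. 4 we recover the results of [1] on equivalent SOS relaxations. Sect. 5 gives examples.

## 2 Notation

Multi-indices are row vectors, and points of $\mathbf R^n$ are column vectors. An integer vector is *even* if all its entries are even. A bar denotes reduction modulo 2, and $\operatorname{Im}$ denotes the column space, over $\mathbf R$ or over $\mathbf F_2$ as appropriate. We put $\mathbf R^*=\mathbf R\setminus\{0\}$.

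Let $\mathcal A=\{\alpha^1,\dots,\alpha^m\}\subset\mathbf N^n$ be a nonempty ordered set. Let $M_{\mathcal A}$ be the matrix with rows $\alpha^k$, and $M'_{\mathcal A}$ the matrix with rows $(1,\alpha^k)$. With $U$ the set of integer row vectors $u\in\mathbf Z^m$ such that $\sum_k u_k=1$, the lattice generated by $\mathcal A$ in its affine hull $\operatorname{aff}\mathcal A$ is
$$\Gamma_{\mathcal A}=\{uM_{\mathcal A}\mid u\in U\}.$$
(The constraint $\sum_k u_k=1$ is missing from the formula printed in [1], but the text and the proof there use this affine lattice; see Example 4.) The set of its even points is $\Gamma^e_{\mathcal A}$. A *lattice map* is a map that preserves integer affine combinations, and a *lattice isomorphism* is a bijective lattice map.

Put $X_{\mathcal A}(x)=(x^{\alpha^1},\dots,x^{\alpha^m})^T$ and
$$C_{\mathcal A}=\operatorname{cl}\{tX_{\mathcal A}(x)\mid t\ge0,\ x\in\mathbf R^n\},\qquad P_{\mathcal A}=\{c\in\mathbf R^m\mid \langle c,X_{\mathcal A}(x)\rangle\ge0\ \ \forall x\in\mathbf R^n\}.$$
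Thus $P_{\mathcal A}$ is the cone of coefficient vectors of the positive (that is, everywhere nonnegative) polynomials supported on $\mathcal A$. In [1] these sets are written $\operatorname{con}\operatorname{cl}\mathcal X_{\mathcal A}$ and $\mathcal I_{\mathcal A}[\mathcal P_{\mathcal A}]$. By continuity and density,
$$C_{\mathcal A}=\operatorname{cl}\{tX_{\mathcal A}(x)\mid t>0,\ x\in(\mathbf R^*)^n\}.\tag{1}$$

The standing assumption of [1] is that
$$\text{all vertices of }\operatorname{conv}\mathcal A\text{ are even.}\tag{2}$$
Since the vertices belong to $\mathcal A$, this implies $\Gamma^e_{\mathcal A}\ne\emptyset$.

## 3 Cones of positive polynomials

Let $\mathcal A=\{\alpha^1,\dots,\alpha^m\}\subset\mathbf N^n$ and $\mathcal B=\{\beta^1,\dots,\beta^m\}\subset\mathbf N^{n'}$ be nonempty ordered sets of the same size.

**Theorem 1.** *Suppose that $\Gamma^e_{\mathcal A}\neq\emptyset$. The following conditions are equivalent.*

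*1) $C_{\mathcal B}\subset C_{\mathcal A}$.*

*2) $\operatorname{Im}M'_{\mathcal B}\subset\operatorname{Im}M'_{\mathcal A}$ and $\operatorname{Im}\bar M_{\mathcal B}\subset\operatorname{Im}\bar M_{\mathcal A}$.*

*3) The assignment $\alpha^k\mapsto\beta^k$ extends to an affine map $\operatorname{aff}\mathcal A\to\operatorname{aff}\mathcal B$, and $\bar\alpha^k\mapsto\bar\beta^k$ defines an $\mathbf F_2$-linear map $\operatorname{span}\bar{\mathcal A}\to\operatorname{span}\bar{\mathcal B}$.*

*4) The assignment $\alpha^k\mapsto\beta^k$ extends to a lattice map $\varphi:\Gamma_{\mathcal A}\to\Gamma_{\mathcal B}$ with $\varphi[\Gamma^e_{\mathcal A}]\subset\Gamma^e_{\mathcal B}$.*

*Each of them implies*

*5) $P_{\mathcal A}\subset P_{\mathcal B}$.*

*Proof.* Conditions 2) and 3) both say that there are a real matrix $L$, a real row vector $w$, and a matrix $K$ over $\mathbf F_2$ with
$$\beta^k=\alpha^kL+w,\qquad \bar\beta^k=\bar\alpha^kK,\qquad k=1,\dots,m.\tag{3}$$
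Indeed, 2) is this system read by columns. Condition 3) is this system read by rows, since an affine or linear map on a subspace extends to the ambient space.

3) ⇒ 1): Let $z\in(\mathbf R^*)^{n'}$, and write $z_l=(-1)^{\gamma_l}e^{s_l}$ with $\gamma\in\mathbf F_2^{n'}$ and $s\in\mathbf R^{n'}$. Put $x_i=(-1)^{(K\gamma)_i}e^{(Ls)_i}$. By (3),
$$z^{\beta^k}=(-1)^{\bar\beta^k\gamma}e^{\beta^ks}=e^{ws}x^{\alpha^k}.$$
So $X_{\mathcal B}(z)=e^{ws}X_{\mathcal A}(x)$, and (1) gives $C_{\mathcal B}\subset C_{\mathcal A}$.

1) ⇒ 4): Let $z\in(\mathbf R^*)^{n'}$. By (1) we can write $X_{\mathcal B}(z)=\lim_j t_jX_{\mathcal A}(x^{(j)})$ with $t_j>0$ and $x^{(j)}\in(\mathbf R^*)^n$. The Laurent monomials $y\mapsto y^u$ are continuous on $(\mathbf R^*)^m$, so
$$z^{uM_{\mathcal B}}=\lim_j\,t_j\,(x^{(j)})^{uM_{\mathcal A}}\qquad\text{for all }u\in U.\tag{4}$$
The right-hand side depends on $u$ only through $uM_{\mathcal A}$, and it is nonnegative if $uM_{\mathcal A}$ is even. Now $z$ is arbitrary. A Laurent monomial on $(\mathbf R^*)^{n'}$ determines its exponent, and it is nonnegative everywhere only if that exponent is even. Hence $\varphi(uM_{\mathcal A})=uM_{\mathcal B}$ is well defined and sends even points to even points. By its formula it is a lattice map taking $\alpha^k$ to $\beta^k$.

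4) ⇒ 2): Choose $\varepsilon\in\Gamma^e_{\mathcal A}$, so that $\varphi(\varepsilon)$ is also even. For any $u\in\mathbf Z^m$, with $\sigma=\sum_ku_k$, we have
$$\varphi\big(uM_{\mathcal A}+(1-\sigma)\varepsilon\big)=uM_{\mathcal B}+(1-\sigma)\varphi(\varepsilon).$$
If $uM'_{\mathcal A}=0$, that is, $\sigma=0$ and $uM_{\mathcal A}=0$, this gives $uM'_{\mathcal B}=0$. If $uM_{\mathcal A}$ is even, it shows that $uM_{\mathcal B}$ is even. Thus the left kernel of $M'_{\mathcal A}$ over $\mathbf Q$ lies in that of $M'_{\mathcal B}$, and the left kernel of $\bar M_{\mathcal A}$ over $\mathbf F_2$ lies in that of $\bar M_{\mathcal B}$. Taking annihilators, the columns of $M'_{\mathcal B}$ are rational combinations of those of $M'_{\mathcal A}$, and the columns of $\bar M_{\mathcal B}$ are combinations of those of $\bar M_{\mathcal A}$. This is 2).

1) ⇒ 5): If $c\in P_{\mathcal A}$, then $\langle c,\cdot\rangle$ is nonnegative on $C_{\mathcal A}$, which contains every $X_{\mathcal B}(z)$. ∎

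Hildebrand's theorem is the symmetric form of this statement.

**Theorem 2** ([1, Theorem 1]). *Suppose that $\mathcal A$ and $\mathcal B$ satisfy (2), or merely that $\Gamma^e_{\mathcal A}$ and $\Gamma^e_{\mathcal B}$ are nonempty. The following conditions are equivalent.*

*1) $C_{\mathcal A}=C_{\mathcal B}$.*

*2) $\operatorname{Im}M'_{\mathcal A}=\operatorname{Im}M'_{\mathcal B}$ and $\operatorname{Im}\bar M_{\mathcal A}=\operatorname{Im}\bar M_{\mathcal B}$.*

*3) The assignment $\alpha^k\mapsto\beta^k$ extends to an affine bijection $\operatorname{aff}\mathcal A\to\operatorname{aff}\mathcal B$, and $\bar\alpha^k\mapsto\bar\beta^k$ defines a linear bijection $\operatorname{span}\bar{\mathcal A}\to\operatorname{span}\bar{\mathcal B}$.*

*4) The assignment $\alpha^k\mapsto\beta^k$ extends to a lattice isomorphism $\Gamma_{\mathcal A}\to\Gamma_{\mathcal B}$ that takes $\Gamma^e_{\mathcal A}$ onto $\Gamma^e_{\mathcal B}$.*

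*Each of them implies*

*5) $P_{\mathcal A}=P_{\mathcal B}$.*

*Proof.* Each condition is the conjunction of the corresponding conditions of Theorem 1 for $(\mathcal A,\mathcal B)$ and for $(\mathcal B,\mathcal A)$. In 3) and 4), the maps in the two directions are mutually inverse because they are so on generators. ∎

## 4 Hierarchies of relaxations

For completeness we derive the other two theorems of [1]. Here the arguments are essentially the original ones.

Write $\mathcal A\sim_P\mathcal B$ if both sets satisfy (2) and the conditions of Theorem 2 hold. Put $\mathcal F_{\max}(\mathcal A)=(\frac12\operatorname{conv}\mathcal A)\cap\mathbf N^n$. For an ordered set $\mathcal F=\{f^1,\dots,f^r\}\subset\mathcal F_{\max}(\mathcal A)$, let $\Sigma_{\mathcal F,\mathcal A}\subset P_{\mathcal A}$ consist of the coefficient vectors of those polynomials supported on $\mathcal A$ that are sums of squares of polynomials supported on $\mathcal F$.

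Given also $\mathcal G=\{g^1,\dots,g^r\}\subset\mathcal F_{\max}(\mathcal B)$, write $(\mathcal F,\mathcal A)\sim_\Sigma(\mathcal G,\mathcal B)$ if there is a bijection $I:(\mathcal F+\mathcal F)\cup\mathcal A\to(\mathcal G+\mathcal G)\cup\mathcal B$ with $I(\alpha^k)=\beta^k$ and $I(f^i+f^j)=g^i+g^j$ for all $i,j,k$.

In that case $\Sigma_{\mathcal F,\mathcal A}=\Sigma_{\mathcal G,\mathcal B}$, which is [1, Theorem 2]. Indeed, the linear bijection $x^\alpha\mapsto z^{I(\alpha)}$ takes $\sum_k c_kx^{\alpha^k}$ to $\sum_k c_kz^{\beta^k}$, and $(\sum_i q_ix^{f^i})^2$ to $(\sum_i q_iz^{g^i})^2$.

**Theorem 3** ([1, Theorem 3]). *Let $\mathcal A$ satisfy (2) and let $\mathcal F\subset\mathcal F_{\max}(\mathcal A)$. Let $M$ be an $n\times n$ integer matrix with odd determinant, and let $v\in\mathbf Z^n$. Put $\mathcal B=\mathcal AM+2v$ and $\mathcal G=\mathcal FM+v$. If $\mathcal B\subset\mathbf N^n$, then $\mathcal A\sim_P\mathcal B$. If also $\mathcal G\subset\mathbf N^n$, then $(\mathcal F,\mathcal A)\sim_\Sigma(\mathcal G,\mathcal B)$.*

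*Proof.* The affine bijection $R(\alpha)=\alpha M+2v$ of $\mathbf R^n$ takes the vertices of $\operatorname{conv}\mathcal A$ onto those of $\operatorname{conv}\mathcal B$, and even points to even points. So $\mathcal B$ satisfies (2). Modulo 2, the map $R$ becomes the invertible linear map $\bar M$, so condition 3) of Theorem 2 holds.

Further, $R(f^i+f^j)=g^i+g^j$. The case $i=j$ gives $\mathcal G\subset\mathcal F_{\max}(\mathcal B)$, and the restriction of $R$ serves as $I$. ∎

## 5 Examples

*Example 1* (from [1, Sect. 6]). Let $\mathcal A=\{(4,2),(2,4),(0,0),(2,2)\}$ and $\mathcal B=\{(6,0),(0,6),(0,0),(2,2)\}$. All points are even, and in both sets the affine relations are the multiples of $(1,1,1,-3)$. So condition 2) of Theorem 2 holds, and $P_{\mathcal A}=P_{\mathcal B}$. The Motzkin polynomial $x^4y^2+x^2y^4+1-3x^2y^2$ corresponds to
$$x^6+y^6+1-3x^2y^2=\tfrac12(x^2+y^2+1)\big((x^2-y^2)^2+(x^2-1)^2+(y^2-1)^2\big),$$
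which is a sum of squares.

*Example 2.* The hypothesis of an even point cannot be dropped. For $\mathcal A=\{1,3\}$ and $\mathcal B=\{(1,0),(0,1)\}$, the lattices are isomorphic and have no even points, so condition 4) holds in both theorems. However, $C_{\mathcal A}=\{y\mid y_1y_2\ge0\}$ and $C_{\mathcal B}=\mathbf R^2$.

*Example 3.* Condition 5) does not imply the others. Take $\mathcal A=\{(0,0),(2,0),(0,2),(2,2)\}$ and $\mathcal B=\{(0,0,0),(2,0,0),(0,2,0),(0,0,2)\}$. Letting the variables tend to $0$ or $\infty$ shows that $P_{\mathcal A}=P_{\mathcal B}=\mathbf R^4_+$. But no affine map takes the planar set $\mathcal A$ onto $\mathcal B$.

*Example 4.* The lattices must be taken affinely. The sets $\{0,2\}$ and $\{(2,0),(0,2)\}$ satisfy (2) and have the same monomial cone $\mathbf R^2_+$, while their $\mathbf Z$-linear spans have ranks 1 and 2.
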